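# Limits of last-iterate convergence for nonconvex ADMM, with applications to sparse quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barber and Sidky proved that, under restricted strong convexity (RSC), the running averages of nonconvex, nonsmooth ADMM approach a target point up to a tolerance. Their simulations suggested that RSC might not control the iterates themselves. We confirm this: with an arbitrarily small positive tolerance, the iterates can return to distance one infinitely often.

We then determine the size of the oscillations in their quantile regression model, with sample size $n$, dimension $d$, regularization level $\lambda$ and ADMM penalty $\sigma\ge C/n$. For a specific bounded isotropic design, a signal on its first coordinate and zero initialization, the worst-case limiting error of the iterates has order exactly $\lambda+(\lambda^2/(\sigma^2n(n+d)))^{1/3}$ with high probability. The running average has error $O(\lambda)$. When $d\asymp n$, $\sigma\asymp1/n$ and $\lambda\asymp\sqrt{\log n/n}$, these rates are $(\log n/n)^{1/3}$ and $(\log n/n)^{1/2}$.

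Finally, we bound the error of the iterates for every design in their model, assuming a bounded noise density and a fixed constraint radius. For bounded sparsity and $d\asymp n$, the two results identify $\sigma\asymp n^{-3/4}(\log n)^{-1/4}$ as the penalty at which averaging stops being necessary.

## 1 Introduction

We study the linearized alternating direction method of multipliers (ADMM) for the problem

$$\text{minimize } f(x)+g(y)\quad\text{subject to } Ax+By=c, \tag{1}$$

where neither function needs to be convex or differentiable. In statistical applications, the goal is to recover a true parameter $\tilde x$ to within sampling error. Barber and Sidky (2024) showed that the running average $\bar x_T=T^{-1}\sum_{t\le T}x_t$ achieves this under a restricted strong convexity condition.

In their quantile regression experiment, the averages settle down, but the iterates $x_t$ keep oscillating when the ADMM penalty is small. They offer two possible explanations: RSC may be too weak to control the iterates, or its tolerance may be large at small penalties. We ask how much of their guarantee can survive without averaging, and answer with lower bounds and corresponding upper bounds.

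**Outline.** Section 2 reviews the setting and earlier work. Section 3 gives a counterexample under RSC. Section 4 states our main results, which concern quantile regression, and proves the lower bound. Section 5 discusses limitations. The upper bounds are proved in the Appendix.

## 2 Setting and background

Write $f=f_c+f_d$ and $g=g_c+g_d$, with $f_c,g_c$ convex and $f_d,g_d$ twice differentiable. Given $\Sigma\succ0$ and $H_f,H_g\succeq0$, the algorithm is

$$
\begin{aligned}
x_{t+1}&=\arg\min_x\Big\{f_c(x)+\langle x,\nabla f_d(x_t)+A^\top u_t\rangle+\tfrac12\|Ax+By_t-c\|_\Sigma^2+\tfrac12\|x-x_t\|_{H_f}^2\Big\},\\
y_{t+1}&=\arg\min_y\Big\{g_c(y)+\langle y,\nabla g_d(y_t)+B^\top u_t\rangle+\tfrac12\|Ax_{t+1}+By-c\|_\Sigma^2+\tfrac12\|y-y_t\|_{H_g}^2\Big\},\\
u_{t+1}&=u_t+\Sigma(Ax_{t+1}+By_{t+1}-c).
\end{aligned}\tag{2}
$$

The step sizes are *admissible* if $H_f\succeq\nabla^2f_d$ and $H_f+A^\top\Sigma A\succ0$, and likewise for $g$. Unmarked norms are Euclidean or spectral.

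### 2.1 Background and prior work

#### 2.1.1 The guarantee for running averages

Let $(\tilde x,\tilde y)$ be feasible, with subgradients $\tilde\xi\in\partial f(\tilde x)$ and $\tilde\xi'\in\partial g(\tilde y)$. The strongest form of RSC considered by Barber and Sidky requires

$$\langle x-\tilde x,\xi-\tilde\xi\rangle+\langle y-\tilde y,\xi'-\tilde\xi'\rangle\ge\alpha_f\|x-\tilde x\|^2+\alpha_g\|y-\tilde y\|^2-\tfrac12\|Ax+By-c\|_\Sigma^2-\varepsilon^2 \tag{3}$$

for all $x,y$ and all $\xi\in\partial f(x)$, $\xi'\in\partial g(y)$. Approximate stationarity requires some $\tilde u$ with

$$\|A^\top\tilde u+\tilde\xi\|\le\sqrt{\alpha_f}\,\varepsilon_{\rm FOSP},\qquad \|B^\top\tilde u+\tilde\xi'\|\le\sqrt{\alpha_g}\,\varepsilon_{\rm FOSP}. \tag{4}$$

For admissible step sizes, their Theorem 1 gives

$$\alpha_f\|\bar x_T-\tilde x\|^2+\alpha_g\|\bar y_T-\tilde y\|^2\le O(1/T)+4(\varepsilon^2+\varepsilon_{\rm FOSP}^2). \tag{5}$$

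#### 2.1.2 The quantile regression model

We observe $w=\Phi\tilde x+z$, where $\Phi\in\mathbb R^{n\times d}$ has rows $\phi_i$. With $\ell_q(t)=qt_++(1-q)(-t)_+$, the problem is

$$\min_{\|x\|\le R}\ \frac1n\sum_i\ell_q(w_i-\phi_i^\top x)+P(x),\qquad P(x)=\lambda\beta\sum_j\log(1+|x_j|/\beta).$$

Barber and Sidky use the constraint $\Phi x-y=0$ and let $g=g_c$ be the loss. They take $f_c$ to be $\lambda\|x\|_1$ plus the indicator of the ball, and $f_d=P-\lambda\|\cdot\|_1$. The gradient $\nabla f_d$ has entries $-\lambda x_j/(\beta+|x_j|)$ and is $(\lambda/\beta)$-Lipschitz. Their step sizes are $\Sigma=\sigma I$, $H_g=0$ and $H_f=\sigma(\gamma I-\Phi^\top\Phi)$, with $\gamma=\|\Phi\|^2$.

Eliminating $y$ by Moreau's identity turns (2) into

$$
\begin{aligned}
0&\in\sigma\gamma(x_{t+1}-x_t)+\partial f_c(x_{t+1})+\nabla f_d(x_t)+\Phi^\top(2u_t-u_{t-1}),\\
u_{t+1}&=\Pi_U\big(u_t+\sigma(\Phi x_{t+1}-w)\big),\qquad U=[-q/n,(1-q)/n]^n.
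\end{aligned}\tag{6}
$$

Here $\Pi$ denotes projection, and $u_{-1}:=u_0-\sigma(\Phi x_0-y_0)$.

**Assumption 1.** We have $n\ge4$, and:

- The $\phi_i$ are i.i.d., with $\|\phi_i\|_\infty\le B_\phi$. For every unit vector $e$, $\mathbb E|\phi_i^\top e|^2\ge a_\phi>0$ and $\mathbb E|\phi_i^\top e|^3\le b_\phi$.
- The $z_i$ are i.i.d. and independent of $\Phi$, with $q$-th quantile zero. Their density is at least $c_z>0$ on $[-t_z,t_z]$, where $t_z>0$, and at most $C_z$ everywhere.
- The vector $\tilde x$ has at most $s\ge1$ nonzero entries, and $\|\tilde x\|\le R$.

Only the bound $C_z$ is added to their distributional assumptions. From now on, $c$ and $C$ denote positive constants that depend only on $a_\phi,b_\phi,B_\phi,c_z,t_z,C_z,R$ and may change between occurrences.

When $C\sqrt{\log(nd)/n}\le\lambda\le c/\sqrt s$ and $\beta\ge C\lambda$, their Proposition 1 verifies a version of RSC. For $\lambda\asymp\sqrt{\log(nd)/n}$, the resulting guarantee is

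$$\limsup_T\|\bar x_T-\tilde x\|\lesssim\max\{1,\sigma^{-1/2}\}\,\lambda\sqrt s. \tag{7}$$

Their experiment uses $\sigma n\in[0.1,1]$. At the scale $\sigma\asymp1/n$, the bound (7) does not tend to zero.

#### 2.1.3 Other work on nonconvex ADMM

Wang et al. (2019) and Themelis and Patrinos (2020) prove convergence under a smoothness condition on one block. For two nonsmooth blocks, Lin et al. (2026) prove convergence under a subtransversality condition once the penalty exceeds an instance-dependent threshold. They also give a nonconvergent example when that condition is weakened. Xie et al. (2026) prove local convergence for large penalties and exhibit a two-cycle. Möllenhoff et al. (2015) give quadratic examples in which a related primal-dual method fails at small penalties.

For quantile regression, Gu et al. (2018) apply ADMM to convex subproblems, and Mirzaeifard et al. (2023) combine smoothing with an increasing penalty. Tan and Bellec (2026) estimate the generalization error of primal-dual iterates. We know of no earlier result that determines the size of persistent ADMM oscillations in this model as a function of the sample size.

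### 2.2 Preview of new results

Proposition 1 shows that (5) has no analogue for the iterates. Theorem 1 shows that averaging can improve the statistical rate by a polynomial factor within the model of Section 2.1.2. Theorem 2 improves the dependence on $\sigma$ in (7), and needs no averaging.

## 3 Restricted strong convexity does not control the iterates

**Proposition 1.** *For every $\delta\in(0,1/2]$ there is a problem (1) with scalar $x,y$ that satisfies (3) and (4) at $(\tilde x,\tilde y,\tilde u)=0$, with*

$$\alpha_f=\alpha_g=1,\qquad\varepsilon=0,\qquad\varepsilon_{\rm FOSP}=8\delta.$$

*The choice $\Sigma=1$, $H_f=H_g=0$ is admissible. With this choice, algorithm (2) started at the target has $x_t=1$ for infinitely many $t$.*

The multiplier drifts slowly and then discharges. A similar effect is known as bursting in adaptive control (Anderson, 1985).

*Proof.* Use the constraint $x-\delta y=0$. Let $f_c(x)=5x$ on $[0,1]$ and $g_c(y)=y^2/2-8\delta y$ on $(-\infty,\delta]$, both infinite elsewhere. Let $f_d(x)=-2x^2$ and $g_d=0$.

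Take $\tilde\xi=0$ and $\tilde\xi'=-8\delta$. Then $x\xi\ge x(5-4x)\ge x^2$ on $[0,1]$, and $g$ is 1-strongly convex. This gives (3) and (4).

The $y$ update returns $\delta$ whenever $u_t\ge-6$. In particular, $(x_1,y_1,u_1)=(0,\delta,-\delta^2)$. Put $m_t=\delta^2-5-u_t$. As long as $y$ remains at $\delta$,

$$x_{t+1}=\Pi_{[0,1]}(4x_t+m_t),\qquad m_{t+1}=m_t+\delta^2-x_{t+1}.$$

If $m_t\le\delta^2$, then $x_{t+1}\ge m_t$, so $m_{t+1}\le\delta^2$. Thus $u_t\ge-5$, and the recursion holds for all $t\ge1$. It implies that

$$0<x_{t+1}<1\quad\Longrightarrow\quad x_{t+2}=\Pi_{[0,1]}\big(\delta^2+4(x_{t+1}-x_t)\big). \tag{8}$$

The sequence cannot stay at zero, because $m_t$ would increase without bound. After leaving zero, it at least doubles at each step until it reaches one, by (8).

Now suppose $x_t=1>x_{t+1}$. If $x_{t+1}$ and $x_{t+2}$ are both positive, then (8) gives $x_{t+2}\le\delta^2$ and $x_{t+1}>1-\delta^2/4$, and hence $x_{t+3}=0$. Every departure from one is therefore followed by a visit to zero and then a return to one. ∎

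## 4 Sharp rates for sparse quantile regression

### 4.1 Main results

Our example uses the design

$$d\ge2,\qquad \phi_{i1}=1,\qquad \phi_{ij}\overset{\rm iid}{\sim}\mathrm{Unif}[-\sqrt3,\sqrt3]\quad(j\ge2). \tag{9}$$

It satisfies Assumption 1 with $a_\phi=1$, $b_\phi=3^{3/4}$ and $B_\phi=\sqrt3$. Define

$$\Gamma=\left(\frac{\lambda^2}{\sigma^2\,n(n+d)}\right)^{1/3}.$$

**Theorem 1.** *Suppose that Assumption 1 holds with design (9), $R=1$ and $\tilde x=(b,0,\dots,0)$. Let $C\sqrt{\log(nd)/n}\le\lambda\le c$ and $\sigma\ge C/n$. Run ADMM with $\gamma=\|\Phi\|^2$ from $(x_0,y_0,u_0)=0$.*

*(a) Fix $C_\beta\ge1$, on which the constants may also depend, and take $b=\beta=\Gamma+C_\beta\lambda$. With probability at least $1-C/(nd)$,*

$$\limsup_{t\to\infty}\|x_t-\tilde x\|\ge c(\lambda+\Gamma).$$

*(b) For any $\beta>0$ and $|b|\le1/2$, with probability at least $1-C/(nd)$,*

$$\limsup_{t\to\infty}\|x_t-\tilde x\|\le C(\lambda+\Gamma),\qquad \limsup_{T\to\infty}\|\bar x_T-\tilde x\|\le C\lambda.$$

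For large $C_\beta$, the instance in (a) meets all the hypotheses of Barber and Sidky's Proposition 1. If $d\asymp n$, $\lambda\asymp\sqrt{\log n/n}$ and $\sigma=C/n$, its iterates have limiting error of order $(\log n/n)^{1/3}$. The average of those same iterates has error $O(\sqrt{\log n/n})$.

The next result covers all designs and sparsity levels.

**Theorem 2.** *Suppose that Assumption 1 holds, $\lambda\ge C\sqrt{\log(nd)/n}$ and $\beta\ge C\lambda$. With probability at least $1-C/(nd)$, for every $\sigma>0$, every $\gamma\ge\|\Phi\|^2$ and every initialization,*

$$\limsup_{t\to\infty}\|x_t-\tilde x\|\le C\left(\lambda\sqrt s+\frac1{\sigma^2n\gamma}\right).$$

**Comparing to existing theory.** Take bounded $s$, $d\asymp n$, $\lambda\asymp\sqrt{\log n/n}$ and $\sigma\ge C/n$. The bound (7) gives error $O(\lambda)$ for the average when $\sigma\gtrsim1$. Since $\gamma\gtrsim n$ with high probability, Theorem 2 gives this error for the iterates themselves as soon as

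$$\sigma\gtrsim n^{-3/4}(\log n)^{-1/4}.$$

If $\sigma$ is of smaller order, then $\Gamma/\lambda\to\infty$, and Theorem 1(a) rules out such a guarantee. The threshold is therefore sharp, including its logarithmic factor.

### 4.2 An instability criterion

The lower bound rests on a deterministic fact that holds for any design, sparsity level and initialization. If too few kinks of the loss pass through a region, the iterates can remain there only by landing exactly on a stationary point.

**Proposition 2.** *Let $\mathcal X$ be a compact convex set of vectors with support exactly $S$ and norm less than $R$. Suppose that, for some $\kappa>0$ and every $x\in\mathcal X$:*

- *$\lambda\beta/(\beta+|x_j|)^2\in[\kappa,4\kappa]$ for all $j\in S$;*
- *the vectors $\phi_{i,S}$ with $\phi_i^\top x=w_i$ are linearly independent.*

*Let $I=\{i:\phi_i^\top x=w_i\text{ for some }x\in\mathcal X\}$, and assume*

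$$\|\Phi_{I,S}\|^2\le\frac{\kappa^2}{25\,\sigma(\sigma\gamma+\kappa)}. \tag{10}$$

*If a trajectory of (6) has $x_t\in\mathcal X$ for all large $t$, then it is eventually constant. The final value of $x_t$ lies in a finite set determined by $\mathcal X,\Phi_{\cdot,S},w,q,\lambda,\beta$.*

*Proof.* Restrict to the coordinates in $S$. Put $\eta=\sigma\gamma$, $\Lambda=\|\Phi_{I,S}\|$ and

$$a_t=x_{t+1}-x_t,\qquad b_t=u_{t+1}-u_t,\qquad r_t=\Phi x_t-w.$$

For $i\notin I$, the residual has constant sign and is bounded away from zero on $\mathcal X$. So $u_{t,i}$ is eventually constant. The signs of the coordinates are also constant on $\mathcal X$. For large $t$, therefore,

$$\eta a_t=-\nabla P(x_t)-\Phi^\top(u_t+b_{t-1}),\qquad \|\Phi^\top b_t\|\le\Lambda\|b_t\|. \tag{11}$$

*Step 1: the increments are square summable.* Differencing (11) gives

$$(\eta I+G_t)a_t=\eta a_{t+1}+\Phi^\top(2b_t-b_{t-1}),$$

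where $G_t$ is diagonal with entries in $[\kappa,4\kappa]$. Fix a large $t_0$, and let $\mathcal A^2=\sum_{t_0}^T\|a_t\|^2$ and $\mathcal B^2=\sum_{t_0}^T\|b_t\|^2$. The iterates are bounded, so Minkowski's inequality gives $(\eta+\kappa)\mathcal A\le\eta\mathcal A+3\Lambda\mathcal B+O(1)$, uniformly in $T$. That is,

$$\mathcal A\le3\Lambda\mathcal B/\kappa+O(1). \tag{12}$$

The projection in (6) satisfies $\|b_t\|^2\le\sigma\langle b_t,r_{t+1}\rangle$. Hence the bounded sequence $\mathcal L_t=P(x_t)+\langle u_t,r_t\rangle$ obeys

$$
\begin{aligned}
\mathcal L_{t+1}-\mathcal L_t&\ge\|b_t\|^2/\sigma+\langle\nabla P(x_t)+\Phi^\top u_t,a_t\rangle-2\kappa\|a_t\|^2\\
&\ge\|b_t\|^2/\sigma-(\eta+2\kappa)\|a_t\|^2-\Lambda\|a_t\|\|b_{t-1}\|.
\end{aligned}
$$

Summing, and using (12) and (10), we obtain

$$\mathcal B^2\le\frac{\sigma\Lambda^2(9\eta+21\kappa)}{\kappa^2}\mathcal B^2+O(1+\mathcal B)\le\frac{21}{25}\mathcal B^2+O(1+\mathcal B).$$

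So $\mathcal B$ and $\mathcal A$ are bounded, and $a_t,b_t\to0$.

*Step 2: the trajectory converges.* Every limit point $(x^*,u^*)$ satisfies $\nabla P(x^*)+\Phi^\top u^*=0$. Moreover, $u_i^*=(1-q)/n$ where the residual is positive, and $u_i^*=-q/n$ where it is negative.

If two pairs satisfying these conditions have the same residual signs, then

$$\langle\nabla P(x^*)-\nabla P(x^{**}),x^*-x^{**}\rangle=-\langle u^*-u^{**},\Phi(x^*-x^{**})\rangle=0.$$

Strict concavity gives $x^*=x^{**}$. The conditions therefore allow only finitely many $x^*\in\mathcal X$, and they do not involve $\gamma$. Since $a_t\to0$, the sequence $x_t$ converges to one of these points.

Let $J\subseteq I$ index the zero residuals at the limit. Outside $J$, the multipliers are eventually constant. Linear independence and (11) then give $u_t\to u^*$.

*Step 3: convergence occurs in finite time.* Put $h_t=x_t-x^*$ and $k_t=u_t-u^*$. For large $t$, the projection can clip coordinate $i$ only at an endpoint equal to $u_i^*$, and then $k_{t,i}=0$. It follows that

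$$\langle k_t,b_{t-1}\rangle=\sigma\langle k_t,\Phi h_t\rangle,\qquad\|b_{t-1}\|\le\sigma\Lambda\|h_t\|.$$

Taking the inner product of (11) with $h_t$ gives

$$\eta\langle a_t,h_t\rangle\ge(\kappa-\sigma\Lambda^2)\|h_t\|^2-\langle k_t,b_{t-1}\rangle/\sigma.$$

Now use $2\langle a_t,h_t\rangle\le\|h_{t+1}\|^2-\|h_t\|^2$ and $2\langle k_t,b_{t-1}\rangle=\|k_t\|^2-\|k_{t-1}\|^2+\|b_{t-1}\|^2$. The quantity $Q_t=\frac\eta2\|h_{t+1}\|^2+\frac1{2\sigma}\|k_t\|^2$ satisfies

$$Q_t-Q_{t-1}\ge\big(\kappa-\tfrac32\sigma\Lambda^2\big)\|h_t\|^2\ge0.$$

A nonnegative, nondecreasing sequence with limit zero is identically zero. So $Q_t=0$ for all large $t$. ∎

### 4.3 Proof of the lower bound

Set $\tilde u_i=-q/n$ if $z_i>0$, and $\tilde u_i=(1-q)/n$ otherwise. These variables have mean zero. By Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-C/(nd)$,

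$$\|\Phi^\top\tilde u\|_\infty\le\frac\lambda{10},\qquad \sup_{J\text{ an interval}}\left|\frac{\#\{i:z_i\in J\}}n-\mathbb P(z_1\in J)\right|\le\frac\lambda{10}. \tag{13}$$

For design (9), we also have, with probability at least $1-C/(nd)$,

$$c(n+d)\le\|\Phi\|^2\le C(n+d),\qquad \max_{j\ge2}\,\sup_r\Big|\sum_{i:z_i\le r}\phi_{ij}\Big|\le\frac{n\lambda}{10}. \tag{14}$$

The upper norm bound is the standard one for independent subgaussian entries (Vershynin, 2018, Theorem 4.4.5). The lower one follows from $\|\Phi\|^2\ge\|\Phi\|_F^2/\min\{n,d\}$ and Hoeffding's inequality. The last bound is the maximal form of Hoeffding's inequality, conditional on $z$. We work on these events, with the $z_i$ distinct and nonzero.

**Lemma 1.** *In the setting of Theorem 1, every $x_t$ is supported on the first coordinate, and $u_{t,i}$ is a nonincreasing function of $z_i$.*

*Proof.* We use induction, starting from $x_0=0$ and $u_0=u_{-1}=0$. If $u\in U$ is monotone in $z$, then summation by parts and (14) give $|(\Phi^\top u)_j|\le\lambda/5$ for $j\ge2$. Hence $|(\Phi^\top(2u_t-u_{t-1}))_j|<\lambda$, and (6) leaves coordinate $j$ at zero. The residual of observation $i$ is then $x_{t+1,1}-b-z_i$, so the multiplier update preserves monotonicity. ∎

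*Proof of Theorem 1(a).* Identify $x_t$ with its first coordinate. Since $\Gamma\le\lambda^{2/3}$ and $\lambda$ is small, we have $\beta\le1/2$. For $\Delta\le\beta/2$, let $\mathcal X_\Delta=[\beta-\Delta,\beta+\Delta]$. On this interval, $P'\ge2\lambda/5$, and the curvature condition of Proposition 2 holds with $\kappa=4\lambda/(25\beta)\le1$. Also,

$$I=\{i:|z_i|\le\Delta\},\qquad \|\Phi_{I,S}\|^2=|I|\le n(2C_z\Delta+\lambda/10).$$

*The term $\lambda$.* Suppose $x_t\in\mathcal X_\Delta$ for all large $t$. Then eventually $u_{t,i}=\tilde u_i$ for $i\notin I$, so $|\sum_iu_{t,i}|\le\lambda/5+2C_z\Delta$. Averaging (11) over time gives $2\lambda/5\le\lambda/5+2C_z\Delta$. The limiting error is therefore at least $c\lambda$.

*The term $\Gamma$.* We may now assume that $\Gamma/\lambda$ exceeds a large constant, so that $\beta\le2\Gamma$. Since $\kappa\le1\le\sigma\gamma$, the right side of (10) is at least

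$$\frac{\kappa^2}{50\sigma^2\gamma}\ge\frac{c\lambda^2}{\Gamma^2\sigma^2(n+d)}=cn\Gamma.$$

Thus (10) holds for $\Delta=c'\Gamma$, with $c'$ a small constant. By Proposition 2, either $x_t$ leaves $\mathcal X_\Delta$ infinitely often, or it hits one of finitely many points $x^*\in(0,1)$ determined by $z$. It remains to show that the second alternative has probability zero.

Fix $z$, and view $\gamma$ as a free parameter in the scalar version of (6). Each step selects one of finitely many branches, according to the signs, thresholding and clipping. On each branch, either $x_{t+1}\in\{0,\pm1\}$ or

$$x_{t+1}=x_t+\frac1{\sigma\gamma}\Big(\pm\lambda+\frac{\lambda x_t}{\beta\pm x_t}-\sum_i(2u_{t,i}-u_{t-1,i})\Big).$$

Fix any finite sequence of branches. By induction, the iterates are rational functions of $1/\gamma$ that are finite at $1/\gamma=0$, where $x_t\in\{0,\pm1\}$. The denominators do not vanish there, because $0<\beta<1$. Hence $x_t-x^*$ is a nonzero rational function and has finitely many roots. In total, only countably many $\gamma$ can lead to a hit.

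Finally, $\|\Phi\|^2$ is independent of $z$ and has no atoms. Indeed, $\|\Phi\|^2>n$ almost surely. For fixed $\gamma>n$, $\det(\gamma I-\Phi^\top\Phi)$ is a polynomial in the uniform entries that is nonzero at the origin. So $\|\Phi\|^2$ avoids the countable set almost surely. ∎

## 5 Discussion

Averaging cannot be removed from Barber and Sidky's general theorem. In their regression model, with bounded sparsity, $d\asymp n$ and $\sigma\ge C/n$, it can be removed without loss of rate exactly when $\sigma\gtrsim n^{-3/4}(\log n)^{-1/4}$.

Our results have three limitations. First, they concern the limit superior, and do not say how often large errors occur. Second, the exact rate $\lambda+\Gamma$ is proved only for design (9) with one active coordinate. It does not cover the original simulation, which has Gaussian features and ten active coordinates. Third, the constants in Theorem 2 depend on $R$, and we do not determine the sharp threshold when $s$ grows.

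## Appendix A. Additional details and proofs

Both upper bounds follow one plan. We assume that the error is eventually at most $\Delta$, and show that it is eventually at most $\Delta/2$ unless $\Delta$ is already of the claimed order.

### A.1 Basic inequalities

Define

$$\eta=\sigma\gamma,\qquad\tau=\sigma n,\qquad K=\eta\tau,\qquad \psi_i=\operatorname{sign}(z_i)\phi_i,\qquad\zeta_i=|z_i|.$$

Let $\Psi$ have rows $\psi_i$, and write $\langle v,v'\rangle_n=n^{-1}\sum_iv_iv_i'$. Change variables to

$$e_t=x_{t+1}-\tilde x,\qquad v_{t,i}=n\operatorname{sign}(z_i)(u_{t,i}-\tilde u_i)\in[0,1].$$

Then (6) becomes

$$v_t=\Pi_{[0,1]^n}\big(v_{t-1}+\tau(\Psi e_{t-1}-\zeta)\big),\qquad \eta(e_t-e_{t-1})=-p_t-\tfrac1n\Psi^\top(2v_t-v_{t-1}), \tag{15}$$

where $p_t\in\partial f_c(x_{t+1})+\nabla f_d(x_t)+\Phi^\top\tilde u$.

This is a perturbed Chambolle–Pock (2011) iteration. As in He and Yuan (2012) and Barber and Sidky (2024), we use

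$$\|(e,v)\|_M^2=\eta\|e\|^2+2\langle v,\Psi e\rangle_n+\|v\|_n^2/\tau.$$

This defines a seminorm, because $\gamma\ge\|\Phi\|^2$. Put $\omega_t=(e_t,v_t)$. By (15), there is a vector $\varrho_t$ normal to $[0,1]^n$ at $v_t$ such that, for all $(e,v)$,

$$\langle\omega_{t-1}-\omega_t,(e,v)\rangle_M=\langle p_t,e\rangle+\langle v_t,\Psi e\rangle_n+\langle v,\zeta-\Psi e_t+\varrho_t\rangle_n.$$

Test this identity against $\omega_t-\omega$, where $\omega=(e,v)$ and $v\in[0,1]^n$. We obtain

$$\tfrac12\|\omega_t-\omega\|_M^2-\tfrac12\|\omega_{t-1}-\omega\|_M^2\le\langle p_t,e-e_t\rangle+\langle v_t,\Psi e-\zeta\rangle_n-\langle v,\Psi e_t-\zeta\rangle_n. \tag{16}$$

Subtracting the identities at times $t+k$ and $t$, and using monotonicity of the normal cone, similarly gives

$$\|\omega_{t+k}-\omega_t\|_M^2-\|\omega_{t+k-1}-\omega_{t-1}\|_M^2\le-2\langle p_{t+k}-p_t,e_{t+k}-e_t\rangle. \tag{17}$$

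We will sometimes build $\omega$ from an earlier iterate, a device used for subgradient methods by Shamir and Zhang (2013).

Next define

$$D(v)=\langle v,\zeta\rangle_n,\qquad m(v)=\frac1n\sum_iv_i,\qquad H(e)=\max_{v\in[0,1]^n}\langle v,\Psi e-\zeta\rangle_n=\frac1n\sum_i(\psi_i^\top e-\zeta_i)_+.$$

Splitting the indices at $\zeta_i=\sqrt{D(v)}$ and using (13) gives

$$\|v\|_n^2\le m(v)\le C\sqrt{D(v)}+\lambda\qquad\text{for }v\in[0,1]^n. \tag{18}$$

The proof of Lemma 1 in Barber and Sidky (2024) establishes two facts about $H$. First,

$$\mathbb EH(e)\ge\frac{a_\phi c_z}4\min\Big\{\|e\|^2,\frac{t_za_\phi}{2b_\phi}\|e\|\Big\}.$$

Second, with probability at least $1-C/(nd)$, simultaneously for all $\|e\|\le1$,

$$|H(e)-\mathbb EH(e)|\le26B_\phi\max\{\|e\|_1,n^{-1/2}\}\sqrt{\log(nd)/n}.$$

Our density bound adds $\mathbb EH(e)\le\frac12C_zb_\phi^{2/3}\|e\|^2$. Applying their deviation bound with noise $z/(2R)$, we may therefore assume

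$$c\|e\|^2-\lambda\|e\|_1-\lambda^2\le H(e)\le C\|e\|^2+\lambda\|e\|_1+\lambda^2\qquad\text{for }\|e\|\le2R. \tag{19}$$

Hoeffding's inequality for the first column also lets us assume $\|\Phi\|^2\ge n(a_\phi-\lambda)$. The remaining arguments are deterministic.

### A.2 Proof of Theorem 2

**Lemma 2.** *There is a constant $C_*$ such that, for every $\mu_0\in(0,1]$, some $\theta>0$ has the following property. Suppose that $\eta\ge C_*$, $K\Delta\ge\mu_0^2$, and for all large $t$,*

$$\|e_t\|\le\Delta,\qquad\lambda\sqrt s+\|\nabla f_d(x_t)-\nabla f_d(\tilde x)\|\le\theta\Delta.$$

*Then $\|e_t\|\le\Delta/2$ for all large $t$. The number $\theta$ depends only on $\mu_0$ and the model constants.*

*Proof.* Fix a small constant $\alpha$, to be chosen at the end. Set $C_*=1/\alpha$ and $W=\lceil\alpha\eta\rceil\le2\alpha\eta$. Let $\theta=1/N$ for a large integer $N$. We write $o(1)$ for quantities that tend to zero uniformly as $N\to\infty$, with $\alpha$ and $\mu_0$ fixed. The constants $C$ do not depend on $\alpha,\mu_0,N$.

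*An energy bound.* Consider the convex function

$$\ell(e)=f_c(\tilde x+e)-f_c(\tilde x)+\langle\nabla f_d(\tilde x)+\Phi^\top\tilde u,e\rangle.$$

On its domain, sparsity and (13) give

$$\tfrac\lambda2\|e\|_1-3\lambda\sqrt s\|e\|\le\ell(e)\le3\lambda\|e\|_1.$$

The vector $p_t$ is within $\theta\Delta$ of $\partial\ell(e_t)$. So, for $e$ in the domain with $\|e\|\le\Delta$,

$$\langle p_t,e-e_t\rangle\le3\lambda\|e\|_1-\tfrac\lambda2\|e_t\|_1+5\theta\Delta^2. \tag{20}$$

Put $E_t=\frac12\|\omega_t\|_M^2$ and $G_t=\frac\lambda2\|e_t\|_1+D(v_t)$. Taking $\omega=0$ in (16) yields

$$0\le G_t\le d_t:=E_{t-1}-E_t+5\theta\Delta^2. \tag{21}$$

Since $1/\tau\le\eta\Delta/\mu_0^2$, the bound (18) gives

$$\|(0,v_t)\|_M^2\le m(v_t)/\tau\le\mu_0^{-2}\eta\Delta\big(C\sqrt{G_t}+\theta\Delta\big). \tag{22}$$

If $G_t\le6\theta\Delta^2$, then $E_t\le\eta\|e_t\|^2+\|(0,v_t)\|_M^2\le2\eta\Delta^2$ for large $N$. Otherwise, $E_t\le E_{t-1}-\theta\Delta^2$. Hence $E_t\le2\eta\Delta^2$ for all large $t$.

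*A window with a small average.* Fix a large $T$, and divide the preceding $3NW$ times into $N$ blocks of length $3W$. The sum of $d_t$ over all blocks is at most $(2\eta+15W)\Delta^2$. So one block has $\sum d_t=o(1)W\Delta^2$.

Choose $r$ in its first third and $r'$ in its last third with $G_r,G_{r'}=o(1)\Delta^2$. Let $\bar e$ be the mean of $e_r,\dots,e_{r'-1}$. Sum (16) over $r<t\le r'$ with $\omega=(0,v)$, and expand the seminorms. The cross term $\langle v,\Psi(e_{r'}-e_r)\rangle_n$ shifts the summation range by one, leaving

$$(r'-r)\langle v,\Psi\bar e-\zeta\rangle_n\le\sum_{t=r+1}^{r'}d_t+\frac{\langle v,v_{r'}-v_r\rangle_n}\tau\le\sum_{t=r+1}^{r'}d_t+\frac{m(v_{r'})}\tau=o(1)W\Delta^2.$$

Maximizing over $v$ gives $H(\bar e)=o(1)\Delta^2$. Also, $\lambda\|\bar e\|_1=o(1)\Delta^2$ by (21). Thus (19) gives $\|\bar e\|=o(1)\Delta$.

*The iterates move little in this window.* Apply (16) with $\omega=(e_r,0)$. By (19) and (20), its right side is at most $C\Delta^2$. For $r\le t\le r'$, therefore,

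$$\|\omega_t-\omega\|_M^2\le\|(0,v_r)\|_M^2+CW\Delta^2\le C\alpha\eta\Delta^2.$$

We have $\sqrt\eta\|e_t-e_r\|\le\|\omega_t-\omega\|_M+\|(0,v_t)\|_M$. By (22) and Jensen's inequality, the last term averages to $o(1)\sqrt\eta\Delta$ over the window. Hence $\|\bar e-e_r\|\le C\sqrt\alpha\Delta$, and so $E_r\le C\alpha\eta\Delta^2$.

*Returning to time $T$.* By (21), the energy grows by at most $C\theta NW\Delta^2\le C\alpha\eta\Delta^2$ between $r$ and $T$. So $E_{T-1}$, $E_T$ and $G_T$ are all at most $C\alpha\eta\Delta^2$. Finally, using (19) and $\alpha\eta\ge1$,

$$\eta\|e_T\|^2\le2E_T-2\langle v_T,\Psi e_T\rangle_n\le2E_T+2D(v_T)+2H(-e_T)\le C\alpha\eta\Delta^2.$$

Choose $\alpha$ so that $C\alpha\le1/4$. ∎

*Proof of Theorem 2.* Let $a=\limsup\|e_t\|\le2R$. Suppose that $a>C'(\lambda\sqrt s+1/K)$ for a sufficiently large constant $C'$. Then $\lambda\le a_\phi/2$ and $K\ge C'/(2R)$. Consequently $\eta^2\ge a_\phi K/2\ge C_*^2$.

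Take $\Delta=3a/2$ and $\mu_0=1$. For large $t$, we have $\|\nabla f_d(x_t)-\nabla f_d(\tilde x)\|\le(\lambda/\beta)\Delta$. So Lemma 2 applies when $\beta/\lambda$ is large. It gives $a\le3a/4$, a contradiction. ∎

### A.3 Proof of Theorem 1(b)

By Lemma 1, we can treat $e_t$ and $p_t$ as scalars, with $\psi_i=\operatorname{sign}(z_i)$. Put $F_t=\langle v_t,\psi\rangle_n$. For a given $\Delta$, define

$$\mu=\sqrt{K\Delta},\qquad W_0=\eta/\mu,\qquad W=\lceil W_0\rceil.$$

We will repeatedly use

$$\tau\Delta W_0=\mu,\qquad\mu W_0=\eta,\qquad W_0=\sqrt{\gamma/(n\Delta)}\ge\Delta^{-1/2}.$$

#### A.3.1 Bounding the multipliers

**Lemma 3.** *There are constants $c_0,C_0$ with the following property. Suppose that $|e_t|\le\Delta$ eventually, $\lambda\le\min\{1,\mu\}\Delta$ and $\max\{1,\mu\}\Delta\le c_0$. Put $\zeta_*=C_0\mu\Delta$. Then $\limsup_T\|\bar x_T-\tilde x\|\le2\zeta_*$, and for all large $t<t'$,*

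$$|F_t|\le C\mu\Delta,\qquad |e_{t+1}-e_t|\le C\Delta/W_0, \tag{23}$$

$$\tau\sum_{l=t}^{t'-1}(\psi_ie_l-\zeta_i)\le v_{t',i}-v_{t,i}\qquad\text{if }\zeta_i\ge\zeta_*, \tag{24}$$

$$v_{t,i}\le C\mu\Delta/\zeta_i\qquad\text{for all }i. \tag{25}$$

*Proof.* The ball constraint is eventually inactive, so $|p_t|\le3\lambda$. Indices with $\zeta_i>\Delta$ eventually have $v_{t,i}=0$. By (13), the others form a fraction at most $C\Delta$. Hence

$$|F_t-F_{t-1}|\le C\tau\Delta^2=C\mu\Delta/W_0.$$

Averaging the second equation of (15) over $W$ steps gives $|F_t|\le2\eta\Delta/W+3\lambda+C\mu\Delta\le C\mu\Delta$. Substituting this into (15) completes (23).

Take $C_0$ large and then $c_0$ small, so that $\zeta_*,\Delta\le t_z/2$. By (13),

$$\text{each interval }\pm[r,2r]\text{ contains at least }crn\text{ of the }z_i,\quad\text{for }\zeta_*\le r\le t_z/2. \tag{26}$$

Suppose that $v_{t,i}=1$ for some $z_i\ge\zeta_*$. Monotonicity gives $v_{t,j}=1$ for $0<z_j\le z_i$, and $v_{t,j}=0$ for $z_j<0$. Thus $F_t\ge c_z\zeta_*-\lambda$, which contradicts (23) for large $C_0$. Negative $z_i$ are symmetric.

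So indices with $\zeta_i\ge\zeta_*$ eventually stay below one, which proves (24). Applying (24) to an index in each of $\pm[\zeta_*,2\zeta_*]$ gives the bound on the average.

For (25), only $4\zeta_*<\zeta_i\le\Delta$ needs an argument, and we may assume $z_i>0$. The sequence $v_{t,i}$ returns to zero infinitely often. Otherwise it would eventually be unclipped, and the bound on the average would drive it to $-\infty$.

Consider an excursion starting from $v_{r,i}=0$, with $r$ large. Let $t$ be a time at which it attains its running maximum $V>0$. Then

$$\tau\sum_{l=k}^{t-1}(e_l-z_i)=V-v_{k,i}\ge0\qquad\text{for }r\le k\le t.$$

Write $\nu=nu$. For every $j$ with $z_j\le z_i$, we claim that

$$\nu_{t,j}\ge\min\{1-q,\ \nu_{r,j}+V\}.$$

If $\nu_{\cdot,j}$ visits $1-q$ during $(r,t]$, sum its increments from its last visit. If it does not, sum them from $r$. In both cases, the preceding identity proves the claim.

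For $z_j>z_i$, monotonicity gives $\nu_{r,j}=-q$. So no coordinate of $\nu$ is smaller at time $t$ than at time $r$. Coordinates with $z_j\in[z_i/2,z_i]$ stay below $1-q$, so each gains at least $V$. By (26), $F_t-F_r\ge c\zeta_iV$. Now (23) gives (25). ∎

#### A.3.2 Halving small oscillations

**Lemma 4.** *There are constants $\mu_0,\theta\in(0,1)$ with the following property. If $|e_t|\le\Delta$ eventually, $\mu\le\mu_0$ and $\lambda\le\theta\mu\Delta$, then $|e_t|\le\Delta/2$ eventually.*

*Proof.* We choose a small $\alpha$, then a large integer $N$, then $\theta=\alpha^2/N$, and finally a small $\mu_0$. The constants $c,C$ do not depend on these choices. Since $K\ge1$, we have $\Delta\le\mu_0^2$ and $W_0\ge1/\mu_0$. In particular, Lemma 3 applies. All times below are large.

*Step 1: $D$ is small on average.* Consider any window $r<t\le r+NW$. Apply (24) and (25) to an index in each of $\pm[\Delta/\sqrt N,2\Delta/\sqrt N]$. Such indices exist by (26). We get

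$$\Big|\sum_te_t\Big|\le C\sqrt NW\Delta.$$

Let $\delta=N^{-1/4}$ and $v_i^*=v_{r,i}\mathbf 1\{\zeta_i\le\delta\Delta\}$. By (25), the vector $v_r-v^*$ has entries at most $C\mu/\delta$. It is supported on a fraction at most $C\Delta$ of the indices. With $\omega=(0,v^*)$, the bounds (13), (23) and (25) give

$$\|\omega_r-\omega\|_M^2\le C\eta\Delta^2/\delta^2,\qquad|\langle v^*,\psi\rangle_n|\le C\mu\Delta/\delta,\qquad D(v^*)\le C\delta\mu\Delta^2.$$

Summing (16) over the window yields

$$
\begin{aligned}
\sum_tD(v_t)&\le\tfrac12\|\omega_r-\omega\|_M^2+3\lambda\Delta NW+NW\,D(v^*)+|\langle v^*,\psi\rangle_n|\Big|\sum_te_t\Big|\\
&\le C\eta\Delta^2\big(\delta^{-2}+N\theta+N\delta+\sqrt N/\delta\big)\le CN^{3/4}\eta\Delta^2.
\end{aligned}\tag{27}
$$

*Step 2: a large error moves many multipliers.* Suppose $|e_t|\ge\rho\Delta$, where $\rho\in\{\alpha,1/2\}$. Let $k=\lfloor c_1\rho W_0\rfloor\le W$, with $c_1$ a small constant. By (23), the error keeps its sign and has magnitude at least $\rho\Delta/2$ for $k$ steps.

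By (26), a fraction at least $c\rho\Delta$ of the indices have $\psi_i=\operatorname{sign}(e_t)$ and $\zeta_i\in[\rho\Delta/8,\rho\Delta/4]$. By (24), each of them gains at least $\tau\rho\Delta/4$ per step. Therefore

$$\sum_{l=1}^kD(v_{t+l})\ge c\rho^5\eta\Delta^2,\qquad\frac{\|v_{t+k}-v_t\|_n^2}\tau\ge c\rho^5\eta\Delta^2. \tag{28}$$

*Step 3: every window contains a quiet stretch.* Fix $T$. Divide the window of length $NW$ ending at $T$ into blocks of length $LW$. Here $L=\lceil C_2/\alpha^2\rceil$ for a large constant $C_2$, and $N$ is a multiple of $L$.

By (27), one block has $\sum D(v_t)\le CLN^{-1/4}\eta\Delta^2$. For large $N$, (28) then forces $|e_t|<\alpha\Delta$ throughout that block, except possibly in its last $W$ steps.

During this time, each index with $\zeta_i\ge2\alpha\Delta$ decreases by at least $\tau\alpha\Delta$ per step until it reaches zero. By (25), this takes at most $CW/\alpha^2$ steps. So the block contains an interval $[r,r+W]$ on which $|e_t|<\alpha\Delta$ and $v_t$ is supported on $\{i:\zeta_i<2\alpha\Delta\}$.

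These indices form a fraction at most $C\alpha\Delta$, and each moves by at most $3\tau\alpha\Delta$ per step. For every $k\le W$, it follows that

$$\|\omega_{r+k}-\omega_r\|_M^2\le C\eta\alpha^2\Delta^2+C\alpha\Delta(\tau\alpha\Delta W)^2/\tau\le C\alpha^2\eta\Delta^2.$$

*Step 4: returning to time $T$.* Summing (17), we obtain for every $k\le W$

$$\|\omega_{T+k}-\omega_T\|_M^2\le C\alpha^2\eta\Delta^2+24\lambda\Delta NW\le C\alpha^2\eta\Delta^2.$$

Suppose $|e_T|>\Delta/2$. Then (28) with $\rho=1/2$, together with (23), gives some $k\le W$ for which

$$\|\omega_{T+k}-\omega_T\|_M^2\ge\frac{\|v_{T+k}-v_T\|_n^2}\tau-2|e_{T+k}-e_T||F_{T+k}-F_T|\ge(c\eta-C\mu)\Delta^2.$$

Since $\eta\ge1$, the two bounds contradict each other when $\alpha$ and $\mu_0$ are small. ∎

#### A.3.3 Completing the proof

By (14), $K\asymp\lambda^2/\Gamma^3$. Hence

$$\mu\Delta\asymp\lambda(\Delta/\Gamma)^{3/2}. \tag{29}$$

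Let $a=\limsup|e_t|$, and suppose that $a>C'(\lambda+\Gamma)$ for a sufficiently large constant $C'$. Set $\Delta=3a/2$, and take $\mu_0$ from Lemma 4.

If $\mu\le\mu_0$, then Lemma 4 applies by (29). If $\mu>\mu_0$, then Lemma 2 applies with $s=1$. Indeed, $\eta\ge\sigma n\ge C_*$, and Lemma 1 gives

$$\lambda+\|\nabla f_d(x_t)-\nabla f_d(\tilde x)\|\le3\lambda\le2\Delta/C'.$$

In both cases $a\le3a/4$, a contradiction. This proves the bound on the iterates.

If $\Gamma\le\lambda$, the bound on the average follows immediately. Otherwise, choose a constant $C''$ large enough that $\Delta=C''\Gamma>a$ and $\lambda\le\min\{1,\mu\}\Delta$. By (29), $\mu\Delta\le C\lambda$. Also $\Delta\le C\lambda^{2/3}$, so Lemma 3 applies when $\lambda\le c$. It gives

$$\limsup_T\|\bar x_T-\tilde x\|\le2C_0\mu\Delta\le C\lambda.\qquad∎$$
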